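# Variable degree Hermite spline approximation of a random process with singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a random process $X$ on $[0,1]$ be infinitely differentiable in quadratic mean for $t>0$, and let its high derivatives behave, in a specified sense, like those of $t^\alpha$, $\alpha>0$. We approximate $X$ by composite Hermite splines in which both the knots and the numbers of observed derivatives are free. For $N$ observations and the mean $p$-norm, the least error is shown to be asymptotic to
$$C\,N^{-(\alpha+1)/2+1/(4p)}\,2^{-\sqrt{6(\alpha+1/p)N}}.$$
The constant $C$ is explicit apart from one absolute number, defined by a variational problem. Dyadic knots with almost linearly growing multiplicities attain this order, and every design attaining it is nearly dyadic at most scales. For $p=2$ and $p=\infty$, we also find the exact asymptotics, with an explicit constant, of the best piecewise polynomial approximation with free knots and degrees. For the function $t^\alpha$, this sharpens the estimates of DeVore and Scherer and of Gui and Babuška to asymptotic equalities.

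**Keywords:** Approximation, random process, singularity, sampling design, Hermite splines, variable degree

## 1 Introduction

Let a random process $X(t)$, $t\in[0,1]$, be smooth in quadratic mean (q.m.) except at $t=0$. Abramowicz and Seleznjev (2011) approximate such a process by a *composite Hermite spline*, which has one degree next to the singularity and another degree elsewhere. They show that suitably graded knots restore the rate known for nonsingular processes (see Seleznjev, 2000). In their last example, $X(t)=t^{0.9}Y(t)$ with an infinitely smooth $Y$, and the rate is limited only by the chosen degree. This suggests letting the degree change from interval to interval. Given $N$ observations of $X$ and its derivatives, where should the knots be, how many derivatives should be observed at each, and how small can the error be?

We answer this question for processes with a power singularity of order $\alpha$, defined by condition (1) below. Put $A=\alpha+1/p$, where $p$ is the index of the mean norm. The least error is $2^{-\sqrt{6AN}}$ times a power of $N$, and we find the power and the limiting constant. The optimal ratio of neighbouring knots is exactly $2$, for all $\alpha$ and $p$. It comes from the inequality $2^{-u}+2^{-1/u}\le1$, in which equality holds only for $u=1$.

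The closest earlier results concern approximation of $t^\alpha$ by piecewise polynomials with independent pieces and $N$ coefficients in total. Following Gonchar (1972), DeVore and Scherer (1980) found the rate $(\sqrt2-1)^{2\sqrt{\alpha N}}$ in the uniform norm, up to algebraic factors, and the optimal mesh ratio $(\sqrt2-1)^2$. Gui and Babuška (1986) obtained the corresponding upper and lower bounds for the $hp$ finite element method in the energy norm; see Huybrechs (2026) for a recent account. Geometric meshes, linearly growing degrees, and the balancing of local errors are ideas from these works. Root-exponential upper bounds for smoother splines are given by Buffa et al. (2014).

The Hermite problem differs from the classical one because each observation serves two intervals. Its pieces are coupled, and both the exponent and the mesh ratio change. Our method applies to the classical problem as well. For $p=2,\infty$ it gives an asymptotic equality, of the kind that Stahl (2003) proved for rational approximation of $t^\alpha$. We are not aware of an earlier equality of this kind for piecewise polynomials of variable degree.

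After the notation, Section 2 states the results, Section 3 evaluates them in examples, and Section 4 gives the proofs.

### 1.1 Basic notation

For a random variable $Z$, let $\|Z\|:=(\mathrm EZ^2)^{1/2}$. For $1\le p\le\infty$, let $\|X\|_{p,I}$ be the $L_p(I)$ norm of $t\mapsto\|X(t)\|$, and $\|X\|_p:=\|X\|_{p,[0,1]}$. When $p=\infty$, we put $1/p=0$ and read factors with exponent $1/(2p)$ as $1$. Derivatives and integrals are taken in q.m., and polynomials have square integrable random coefficients. We write $\lg=\log_2$ and $A:=\alpha+1/p$.

Let $X$ have derivatives of all orders on $(0,1]$, and set
$$Z_n(t):=n^{\alpha+1}\,t^{\,n-\alpha}X^{(n)}(t)/n!.$$
We say that $X\in\mathcal S^\alpha(\sigma)$, where $\alpha>-1/2$ and $\sigma>0$, if
$$\mathrm E\,Z_n(t)Z_n(t')\to\sigma^2\quad\text{as } n\to\infty,\ t/t'\to1,\quad\text{uniformly in } t,t'\in(0,1].\tag{1}$$
Equivalently, $\|Z_n(t)\|\to\sigma$ and $\|Z_n(t)-Z_n(t')\|\to0$ in the same limit. We fix $n_0\ge1$ such that $\|Z_n(t)\|$ is bounded over $n\ge n_0$, $t\in(0,1]$. If $\alpha>0$, Taylor's formula shows that $X$ has a limit at zero, which we take as $X(0)$. Non-random functions are allowed.

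**Example 1** Let $X(t)=t^\alpha Y(t)$, where $\alpha$ is not an integer, $\|Y(0)\|>0$, and $Y$ extends analytically in q.m. to a neighbourhood of the disc $|\zeta-1|\le1$. The variables $Y_k(t):=t^kY^{(k)}(t)/k!$ decay geometrically in norm, uniformly in $t$. Also $n^{\alpha+1}|\binom{\alpha}{n-k}|\le C(k+1)^{\alpha+1}$ for $k\le n$. By dominated convergence, uniformly in $t$,
$$(-1)^nZ_n(t)=(-1)^nn^{\alpha+1}\sum_{k\le n}\binom{\alpha}{n-k}Y_k(t)\to\frac{\sum_k(-1)^kY_k(t)}{\Gamma(-\alpha)}=\frac{Y(0)}{\Gamma(-\alpha)}.$$
Thus $X\in\mathcal S^\alpha(\sigma)$ with $\sigma=\|Y(0)\|/|\Gamma(-\alpha)|$.

**Example 2** Let $0<\alpha<1$, $\alpha\ne1/2$, let $\mathcal W$ be a Wiener process, and put
$$X(t)=\int_0^\infty\big((t+v)^{\alpha-1/2}-v^{\alpha-1/2}\big)\,d\mathcal W(v).$$
This is the contribution of the past to fractional Brownian motion in the representation of Mandelbrot and Van Ness (1968). Here
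$$\mathrm EZ_n(t)Z_n(t')=\frac{n^{2\alpha+2}}{\sqrt{tt'}}\binom{\alpha-1/2}{n}^2\int_0^\infty\Big[\Big(1+\frac vt\Big)\Big(1+\frac v{t'}\Big)\Big]^{\alpha-1/2-n}dv.$$
The integral lies between $t/(2n-2\alpha)$ and $t'/(2n-2\alpha)$. Hence (1) holds with $\sigma^{-1}=\sqrt2\,|\Gamma(1/2-\alpha)|$.

A *design* $T$ consists of knots $0=t_0<\dots<t_m=1$ and positive integers $r_j,s_j$, $j=1,\dots,m$, called *multiplicities*. On $[t_{j-1},t_j]$, the *composite Hermite spline* $H(X,T)$ is the polynomial of degree less than $r_j+s_j$ that matches $X^{(i)}(t_{j-1})$ for $i<r_j$ and $X^{(i)}(t_j)$ for $i<s_j$. Only existing derivatives may be used at zero. The number of observations is
$$|T|:=r_1+\sum_{j=1}^{m-1}\max(s_j,r_{j+1})+s_m.\tag{2}$$
The splines of Abramowicz and Seleznjev (2011) are those with $r_1=s_1$ and one common multiplicity on all other intervals. Define
$$e_N:=\inf_{|T|\le N}\|X-H(X,T)\|_p.$$
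Let $d_N$ be the infimum of $\|X-S\|_p$ over all piecewise polynomials $S$, not necessarily continuous, with free knots and with degrees less than $n_j\ge1$ on the pieces, where $\sum n_j\le N$.

Finally, we define an absolute constant that accounts for the endpoint $t=1$, where the observations serve only one interval. For real $r,s\ge0$ and $u>0$, let
$$F(r,s,u):=-\lg\max_{1\le t\le2^u}(t-1)^r(1-2^{-u}t)^s.\tag{3}$$
A *chain* is a sequence of positive triples $(r_i,s_i,u_i)$, $i=1,\dots,l$, $l\ge0$, with $F(r_i,s_i,u_i)\ge1$. Given one more number $s_{l+1}$, write
$$B:=3s_1+3\sum_{i=1}^l\max(r_i,s_{i+1})-2s_{l+1}.\tag{4}$$
Then
$$\mathcal E:=\inf\Big\{B-\sum_{i=1}^lu_i:\ \text{all chains, with } s_{l+1}=1/3\Big\}.\tag{5}$$

## 2 Results

We begin with the least error of composite Hermite splines.

**Theorem 1** *Let $X\in\mathcal S^\alpha(\sigma)$, $\alpha>0$, $1\le p\le\infty$, and $L:=\sqrt{6AN}$. Then*
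$$\lim_{N\to\infty}L^{\alpha+1-1/(2p)}\,2^{L}\,e_N=\frac{4\sigma}{3}\,\mathrm e^{\alpha+1}\,2^{\alpha/2+A\mathcal E}\Big(\frac{3\pi\mathrm e}{8pA^2}\Big)^{1/(2p)}.\tag{6}$$
*The constant $\mathcal E$ satisfies $0\le\mathcal E<1/6$.*

**Remark 1** We do not have a closed form for $\mathcal E$. Optimality here is among composite Hermite splines, and estimators built from the full covariance function are not considered.

The next theorem gives simple designs of optimal order, and shows that all designs of optimal order resemble them.

**Theorem 2** *Let the conditions of Theorem 1 hold, and put $\nu=\alpha+1+1/(2p)$.*

*(i) Let $T_m$ have the knots $t_j=2^{j-m}$, $j=1,\dots,m$, with multiplicity $1$ at zero and multiplicity*
$$\mu_j=\max\big(n_0,\lceil(Aj-\nu\lg j)/3\rceil\big)$$
*on both sides of $t_j$. Then $\|X-H(X,T_m)\|_p=O(e_{|T_m|})$ as $m\to\infty$.*

*(ii) Let a sequence of designs have at most $N$ observations and error $O(e_N)$. Fix $0<\delta<1$, and put $y_j=L+A\lg t_j$. Call $[t_{j-1},t_j]$ exceptional if it meets $[2^{-(1-\delta)L/A},1]$ and violates one of the inequalities*
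$$|t_j/t_{j-1}-2|\le\delta,\qquad|3r_j/y_j-1|\le\delta,\qquad|3s_j/y_j-1|\le\delta.$$
*Then the sum of $\lg(t_j/t_{j-1})$ over the exceptional intervals is $O(1)$ as $N\to\infty$.*

The whole range considered in (ii) has logarithmic length of order $\sqrt N$.

We now drop the requirement of interpolation at the knots.

**Theorem 3** *Let $X\in\mathcal S^\alpha(\sigma)$, $p\in\{2,\infty\}$, and $A=\alpha+1/p>0$. Then*
$$d_N\sim\sigma D_p\Big(\frac NA\Big)^{1/(2p)}\Big(\frac{\mathrm e}{2\sqrt{AN}}\Big)^{\alpha+1}(\sqrt2-1)^{2\sqrt{AN}}\quad\text{as }N\to\infty,\tag{7}$$
*where $D_2=\sqrt\pi$ and $D_\infty=1+\sqrt2$.*

**Remark 2** Let $\alpha>0$ and $p\in\{2,\infty\}$. To reach a given small error, the number of Hermite observations exceeds the number of freely chosen coefficients by the asymptotic factor $\frac23\lg^2(1+\sqrt2)\simeq1.078$. Thus the restriction to data at the knots costs about eight per cent.

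## 3 Numerical examples

The values below are obtained from the formulas of Section 2, without simulation.

**Example 3** Let $X(t)=t^{0.9}Y(t)$, where $Y$ is stationary with zero mean and covariance function $\exp\{-(t-t')^2\}$, and let $p=2$. Abramowicz and Seleznjev (2011) obtain the rate $N^{-4}$ for this process with cubic pieces. Since $Y$ is entire in q.m., Example 1 applies, and Theorem 1 gives
$$e_N\sim C\,(8.4N)^{-0.825}\,2^{-\sqrt{8.4N}},\qquad 1.09<C<1.29.$$
This order is attained by dyadic knots with about $(1.4j-2.15\lg j)/3$ observations at the $j$-th knot.

**Example 4** Let $\beta>0$ be non-integer. For $t^\beta$ in the uniform norm, which is the problem of DeVore and Scherer (1980),
$$d_N\sim\frac{1+\sqrt2}{|\Gamma(-\beta)|}\Big(\frac{\mathrm e}{2\sqrt{\beta N}}\Big)^{\beta+1}(\sqrt2-1)^{2\sqrt{\beta N}}.$$
For $\beta>1/2$, the energy norm problem of Gui and Babuška (1986) is the approximation of $\beta t^{\beta-1}$ with $p=2$. With $A=\beta-1/2$, the least energy error over all meshes and degrees is asymptotic to
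$$\frac{\sqrt\pi\,(\mathrm e/2)^\beta}{|\Gamma(-\beta)|\,A^{(A+1)/2}}\;N^{-A/2}(\sqrt2-1)^{2\sqrt{AN}}.$$

## 4 Proofs

We treat the Hermite problem (H) and the piecewise polynomial problem (P) together. The *cost* of a design is $|T|$ in (H) and $\sum n_j$ in (P). The letter $C$ denotes positive constants, which may depend on $X$, $p$ and other fixed parameters.

A *cell* is an interval $[a,b]\subset(0,1]$ together with its multiplicities $(r,s)$ in (H), or with its number $n$ of coefficients in (P). In (H), put $n=r+s$ and $\vartheta=r/n$. The error $\varepsilon$ of a cell is the $\|\cdot\|_{p,[a,b]}$-error of the Hermite polynomial in (H), and the least error of polynomials of degree less than $n$ in (P). Write
$$u=\lg\frac ba,\quad g=\sqrt{ab},\quad \ell=\frac12\ln\frac ba,\quad\rho=\tanh\frac\ell2,\quad\theta=\lg(1+\sqrt2).$$
We call $u$ the *length* of the cell. The remaining notation is given in the table.

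| | (H) | (P) |
|---|---|---|
| shape $z$ | $(u,\vartheta)$ | $u$ |
| $f(z)$ | $F(\vartheta,1-\vartheta,u)$ | $\lg(1/\rho)$ |
| $w(z)$ | $2-\vartheta$ | $2\theta^2$ |
| $z^*$ | $(1,1/2)$ | $2\theta$ |
| $u^*$ | $1$ | $2\theta$ |
| $\gamma$ | $3$ | $2\theta^2$ |
| $\nu$ | $\alpha+1+1/(2p)$ | $\alpha+1$ |
| $c$ | $\frac43\sigma2^{\alpha/2}\big(\frac{3\pi}{8p}\big)^{1/(2p)}$ | $\sigma D_p\theta^{\alpha+1}$ |
| $\mathcal E_0$ | $\mathcal E$ | $0$ |

For a cell, put $F:=nf(z)$ and $W:=nw(z)$. In (H), this means $F=F(r,s,u)$ and $W=r+2s$, and evaluating the maximum in (3) gives
$$f(z)=-\vartheta\lg\big(\vartheta(2^u-1)\big)-(1-\vartheta)\lg\big((1-\vartheta)(1-2^{-u})\big),\qquad f(z^*)=3/2.$$
In both problems, $f$ is smooth near $z^*$ and $\partial_uf(z^*)<0$.

**Lemma 1** *For all $u>0$ and $\vartheta\in[0,1]$, we have $uf(z)\le w(z)$, with equality only for $z=z^*$. In particular, $uF\le W$.*

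*Proof.* The derivative of $\ln x\ln(1-x)$ has the sign of $(1-x)\ln(1-x)-x\ln x$. The latter function is strictly concave on $[0,1/2]$ and vanishes at both ends. By symmetry, $\ln x\ln(1-x)\le\ln^22$ on $(0,1)$, with equality only at $1/2$. For $x=2^{-u}$, this reads
$$2^{-u}+2^{-1/u}\le1,\quad\text{with equality only for }u=1.\tag{8}$$
Take $t=1+2^{-1/u}$ in (3). By (8),
$$1-2^{-u}t\ge1-(1-2^{-1/u})(1+2^{-1/u})=2^{-2/u}.$$
Hence $F(r,s,u)\le(r+2s)/u$. If $u\ne1$, a slightly larger $t$ makes the bounds for both factors strict. If $u=1$, the point $t=3/2$ is the maximizer only for $r=s$. This settles (H).

In (P), let $\ell'=\ln(1/\rho)$, so that $\sinh\ell\sinh\ell'=1$. The function $v\mapsto\ln\sinh\mathrm e^v$ is strictly convex. Therefore $\sinh\sqrt{\ell\ell'}\le1$, that is, $\ell\ell'\le\ln^2(1+\sqrt2)$, with equality only for $\ell=\ell'$. Since $uf=2\ell\ell'/\ln^22$, this is the assertion. ∎

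**Lemma 2** *Let $Q:=2n\,2^u\max(1,1/u)$. The following hold uniformly in the position of the cell.*

*(a) Every polynomial $P$ of degree less than $n$ satisfies $\|X-P\|_{p,[a,b]}\ge Q^{-C}g^A\rho^n$.*

*(b) For each fixed $u_0$, Hermite cells with $u\le u_0$ and sufficiently large $n$ satisfy*
$$Q^{-C}g^A2^{-F}\le\varepsilon\le Q^Cg^A2^{-F}.$$

*(c) In both problems, $\varepsilon=(c+o(1))\,g^AF^{-\nu}2^{-F}$ as $n\to\infty$ and $z\to z^*$.*

*(d) Fix $s\ge n_0$. On $[0,b]$, the Taylor polynomial at $b$ of degree $s-1$ has error at most $Cb^A$. If $\alpha>0$, so does the Hermite polynomial with multiplicities $(1,s)$.*

*Proof.* **Legendre coefficients.** Let $P_k$ be the Legendre polynomial on $[a,b]$ with $P_k(b)=1$. Use Rodrigues' formula, integrate by parts $k$ times, and substitute $t=g\mathrm e^v$. This gives
$$\int_a^bXP_k\,dt=k^{-\alpha-1}g^{\alpha+1}\rho^k\int_{-\ell}^{\ell}Z_k(g\mathrm e^v)\,\mathrm e^{(\alpha+1)v}\Big(1-\frac\tau k(\cosh v-1)\Big)^kdv,$$
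where $\tau=k/(\cosh\ell-1)$. After the substitution $v=x/\sqrt\tau$, the last factor is at most $\mathrm e^{-x^2/2}$, and it tends to this bound as $k,\tau\to\infty$. By (1) and dominated convergence,
$$\Big\|\int_a^bXP_k\,dt\Big\|=(\sigma+o(1))\,k^{-\alpha-1}g^{\alpha+1}\rho^k\sqrt{2\pi/\tau}\quad\text{as }k,\tau\to\infty.\tag{9}$$

To prove (a), take $k=n+\lceil k_0\cosh\ell\rceil$ with a large constant $k_0$. Then $k,\tau\ge k_0$, so (9) applies. Since $P_k$ is orthogonal to $P$ and $|P_k|\le1$, the left side of (9) is at most $(b-a)^{1-1/p}\|X-P\|_{p,[a,b]}$. The quantities $k$, $\tau$ and $(b-a)/g$ are at most $Q^C$. So is $\rho^{n-k}$, because $\cosh\ell\,\ln(1/\rho)$ is bounded for $\ell\ge1$, while $k-n\le C$ and $\rho\ge\ell/3$ for $\ell\le1$. This proves (a).

For (P) with $p=2$, Parseval's identity and (9) give, as $n\to\infty$ and $z\to z^*$,
$$\varepsilon^2=\sum_{k\ge n}\frac{2k+1}{b-a}\Big\|\int_a^bXP_k\,dt\Big\|^2\sim\sigma^2g^{2A}\,\frac{2\pi\rho}{1-\rho^2}\,n^{-2\alpha-2}\rho^{2n}.$$
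Here $2\rho/(1-\rho^2)=\sinh\ell\to1$ and $n\sim F/\theta$. This is (c) in this case.

**Divided differences.** Let $x_0,\dots,x_n\in[a,b]$, with repetitions allowed. Let $\langle\cdot\rangle$ denote the uniform average over the simplex $\lambda_i\ge0$, $\sum_{i=0}^n\lambda_i=1$. By the Hermite–Genocchi formula, $X[x_0,\dots,x_n]=\langle X^{(n)}(\xi)\rangle/n!$, where $\xi=\sum\lambda_ix_i$. The map $\lambda_i\mapsto\lambda_ix_i/\xi$ is a bijection of the simplex with Jacobian $\xi^{-n-1}\prod x_i$. Hence
$$X[x_0,\dots,x_n]=\frac{n^{-\alpha-1}}{\prod x_i}\,\big\langle\eta^{-\alpha-1}Z_n(1/\eta)\big\rangle,\qquad\eta=\sum\frac{\lambda_i}{x_i}.\tag{10}$$
The mean of $\eta$ is $\bar\eta=(n+1)^{-1}\sum1/x_i$, and its variance is at most $a^{-2}/(n+2)$. For $u\le u_0$, it follows from (1) that, uniformly in the nodes,
$$\|X[x_0,\dots,x_n]\|=(\sigma+o(1))\,(n\bar\eta)^{-\alpha-1}\Big/\prod x_i\quad\text{as }n\to\infty.\tag{11}$$

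For the Hermite polynomial $H$, take the nodes $a$ ($r$ times), $b$ ($s$ times) and $t$. Then
$$\|X(t)-H(t)\|=(\sigma+o(1))\,(n\bar\eta)^{-\alpha-1}\,\frac{\omega(t)}t,\qquad\omega(t)=\Big(\frac{t-a}a\Big)^r\Big(\frac{b-t}b\Big)^s.\tag{12}$$
The maximum of $\omega$ is $2^{-F}$. By Markov's inequality for polynomials, $\omega\ge2^{-F-1}$ on an interval of Euclidean length $(b-a)/(4n^2)$. This gives (b).

As $z\to z^*$ and $n\to\infty$, we have $\bar\eta\sim3/(4a)$. The maximizer $t^*$ of $\omega$ satisfies $t^*\sim3a/2$, and $(\ln\omega)''(t^*)\sim-4n/a^2$. Laplace's method yields
$$\varepsilon\sim\frac{2\sigma}3\Big(\frac43\Big)^{\alpha+1}\Big(\frac\pi{2p}\Big)^{1/(2p)}a^An^{-\nu}2^{-F}.$$
Since $n\sim2F/3$ and $a\sim g/\sqrt2$, this is (c) for (H).

For (P) with $p=\infty$, write $t=g(\cosh\ell-\sinh\ell\cos\phi)$, $0\le\phi\le\pi$. By Chebyshev's classical formula (see Achieser, 1956), the best approximation $P^*$ of $1/t$ of degree less than $n$ satisfies
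$$\frac1t-P^*(t)=\Delta\,\mathrm{Re}\Big[\mathrm e^{i(n-1)\phi}\frac{\mathrm e^{i\phi}-\rho}{1-\rho\mathrm e^{i\phi}}\Big],\qquad\Delta=\frac{\rho^{n-1}\sinh\ell}g.$$
The bracket has modulus one. Its argument increases from $0$ to $n\pi$ and stays within $\pi$ of $n\phi$. So the $n$ zeros and the $n+1$ alternation points both have angles $\phi_j=j\pi/n+O(1/n)$. For the alternation points, and for the zeros together with any further point of $[a,b]$, we get
$$\bar\eta\sim\pi^{-1}\int_0^\pi d\phi/t=1/g.$$

If $P$ interpolates $X$ at the zeros, (11) gives
$$\|X(t)-P(t)\|=(\sigma+o(1))(g/n)^{\alpha+1}|1/t-P^*(t)|.$$
Conversely, at the alternation points, every $P$ of degree less than $n$ satisfies
$$\|X[x_0,\dots,x_n]\|\le\|X-P\|_{\infty,[a,b]}\sum_j\prod_{k\ne j}|x_j-x_k|^{-1}.$$
For $1/t$ and $P^*$ this is an equality, so the sum equals $1/(\Delta\prod x_j)$. By (11), the two bounds agree, and $\varepsilon\sim\sigma(g/n)^{\alpha+1}\Delta$. As $\rho^{-1}\sinh\ell\to1+\sqrt2$, the proof of (c) is complete.

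**The first interval.** Since $Z_s$ is bounded, the Taylor polynomial $P$ satisfies $\|X(t)-P(t)\|\le C\int_t^bv^{\alpha-1}dv$. The $L_p[0,b]$ norm of this bound is $Cb^A$. The Hermite polynomial equals $P(t)+(X(0)-P(0))(1-t/b)^s$, and (d) follows. ∎

Let $N(\epsilon)$ be the least cost at which an error of at most $\epsilon$ can be reached. Put
$$\Lambda=\lg\frac1\epsilon,\qquad J=\frac{\Lambda}{Au^*},\qquad\Psi(y)=y+\lg(cJ^{1/p})-\nu\lg y,\qquad M=\frac1A\int_0^\Lambda\Psi(y)\,dy.$$

**Proposition 1** *In both problems,*
$$\gamma N(\epsilon)=M+\mathcal E_0\Lambda+o(\Lambda)\quad\text{as }\epsilon\to0.\tag{13}$$

*Proof.* The *level* of a point $t$ is $y(t):=\Lambda+A\lg t$, so that $t^A=\epsilon2^{y(t)}$. The level of a cell is $y:=y(g)$. We start with three observations.

First, for $y>0$, Lemma 2(c) can be written as
$$\varepsilon=(1+o(1))\,\epsilon J^{-1/p}\,2^{\Psi(y)-F}(y/F)^\nu.\tag{14}$$

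Second, suppose that consecutive cells of length $O(\lg\Lambda)$ cover $[t',1]$, where $\Lambda^{1/3}/2\le y(t')\le\Lambda^{1/3}$. Then
$$\sum u=\Lambda/A+O(\Lambda^{1/3}),\qquad\sum u\Psi(y)=M+O(\Lambda^{2/3}).\tag{15}$$
Indeed, the midpoint rule is exact for the linear part of $\Psi$, and its error for the monotone function $\lg y$ is $O(\lg^2\Lambda)$. The levels below $y(t')$ contribute $O(\Lambda^{2/3})$ to $M$.

Third, in (H), number the cells from the right. Let $B$ be given by (4) for the multiplicities of the first $l$ cells, with $s_{l+1}$ the right multiplicity of the next cell. Let $\mathcal I$ be a run of consecutive cells starting with cell $l+1$, and let $N'$ be the number of observations used by $\mathcal I$ and the first $l$ cells. Since $3\max(r,s)\ge r+2s$,
$$3N'\ge B+\sum_{\mathcal I}W.\tag{16}$$
If the two multiplicities agree at each interior knot of $\mathcal I$, the two sides differ by twice the left multiplicity of the last cell.

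**Upper bound.** Fix $\delta>0$. We build a design from right to left in three parts.

*The right end.* This part is empty in (P), where we put $U=0$. In (H), take a chain with $B-U\le\mathcal E+\delta$, where $U=\sum u_i$. Use cells of lengths $u_i$, and as multiplicities take $r_i$ and $s_i$ multiplied by $\Lambda+\Lambda^{1/2}$ and rounded up. The function $F$ is smooth and homogeneous of degree one in positive $(r,s)$. So these cells have $F\ge\Lambda+\Lambda^{1/2}-O(1)$, and their total error is $o(\epsilon)$ by Lemma 2(b).

*The main part.* Let $b$ be the leftmost knot so far, and suppose that $y(b)>\Lambda^{1/3}$. In (P), take $n=\lceil\Psi(y(b))/f(z^*)\rceil$. In (H), take $r=\lceil\Psi(y(b))/3\rceil$, and let $s$ be the left multiplicity of the preceding cell of this part; for the first cell, take $s=r$. Inductively the cell lengths are at most $2u^*$, so $r-s=O(1)$.

At $u=u^*$ we have $F=\Psi(y(b))+O(1)$. Since $\partial_uf(z^*)<0$, the intermediate value theorem gives a length $u=u^*+O(1/n)$ for which
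$$F=\Psi(y)+\delta.$$
We use this length, and stop at the first knot $t'$ with $y(t')\le\Lambda^{1/3}$.

There are $(1+o(1))J$ such cells, and by (14) their total error is $(2^{-\delta}+o(1))\epsilon$. Moreover, $z=z^*+O(1/n)$, and by Lemma 1 the smooth function $w-uf$ has its minimum value $0$ at $z^*$. Hence $W=uF+O(1/n)$. By (15),
$$\sum W=M-U\Lambda+\delta\Lambda/A+o(\Lambda).$$

*The left end.* Continue from $t'$ with $\lceil2\Lambda^{1/3}/A\rceil$ Hermite cells having $u=1$ and $r=s=\lceil\Lambda^{1/3}\rceil$. Here $F\ge3\Lambda^{1/3}$, so their total error is $o(\epsilon)$ by Lemma 2(b). The remaining interval $[0,b]$ has $b^A\le\epsilon2^{-\Lambda^{1/3}}$, and Lemma 2(d) gives the error $o(\epsilon)$ there. This part costs $O(\Lambda^{2/3})$.

The total error is less than $\epsilon$ for large $\Lambda$. In (H), the first cell of the main part has $s=\Lambda/3+o(\Lambda)$, so the value of $B$ in (16) is at most $(\mathcal E+\delta+U)\Lambda+o(\Lambda)$. In both problems we obtain
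$$\gamma N(\epsilon)\le M+(\mathcal E_0+\delta+\delta/A)\Lambda+o(\Lambda).$$
Since $\delta$ is arbitrary, the upper bound follows.

**Lower bound.** Consider any design with error at most $\epsilon$ and cost $N$ such that $\gamma N\le M+O(\Lambda)$. By the upper bound, this includes a cheapest design. In particular, $n\le N=O(\Lambda^2)$ on every interval. Call an interval $[a,b]$ of the design *active* if $y(b)>\Lambda^{1/3}$.

*Step 1: active intervals are short.* Suppose that an active interval contains $[b\Lambda^{-4},b]$. On this subinterval, $\rho=(\Lambda^2-1)/(\Lambda^2+1)$, so $\rho^n$ is bounded below. Lemma 2(a) then gives
$$\epsilon\ge\Lambda^{-C}b^A\ge\Lambda^{-C}2^{\Lambda^{1/3}}\epsilon,$$
which is impossible for large $\Lambda$. Thus the active intervals are cells with $u\le4\lg\Lambda$, and (15) applies to them. Uniformly over them, $\lg\Lambda=o(y)$ and $\Psi(y)\sim y$.

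Call a cell *tiny* if $u<\Lambda^{-3}$. An active cell that is not tiny has $Q\le\Lambda^C$, so by Lemma 2(a),
$$n\lg(1/\rho)\ge y-C\lg\Lambda.\tag{17}$$
As $\lg(1/\rho)=O(\lg\Lambda)$, we have $n\to\infty$ uniformly over these cells. If also $u\le u_0$ for a fixed $u_0$, then
$$F\ge y-C\lg\Lambda.\tag{18}$$
This is (17) in (P), and it follows from Lemma 2(b) in (H).

*Step 2: irregular cells are expensive.* Fix a small $\delta>0$. Call an active cell *regular* if $|z-z^*|\le\delta$ and $|F/y-1|\le\delta$, and *irregular* otherwise. We claim that, for some $\delta'>0$ and all large $\Lambda$, every irregular cell satisfies
$$W\ge(1+\delta')\,uy.\tag{19}$$
For tiny cells this holds because $W\ge1$. For the others, choose $u_0$ so that $u\lg(1/\rho)\le1/3$ when $u>u_0$.

If $u>u_0$, then $W\ge n\ge2uy$ by (17). If $u\le u_0$, then (18) holds, and either $F>(1+\delta)y$ or $|z-z^*|>\delta$. In the first case, use $W\ge uF$. In the second, note that $uf/w$ extends continuously by zero to $u=0$. By Lemma 1 and compactness, it is bounded away from $1$ on the set $u\le u_0$, $|z-z^*|\ge\delta$. Now (19) follows from (18).

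*Step 3: summation.* Below, $\kappa$ denotes positive quantities that depend on $\delta$, not on $\Lambda$, and tend to zero with $\delta$. For a regular cell and large $\Lambda$, (14) gives
$$F\ge\Psi(y)-\lg(J^{1/p}\varepsilon/\epsilon)-\kappa.$$
For each active cell, set $R=0$ if $p=\infty$, and otherwise
$$R=\frac{\lg\mathrm e}p\Big((u^*+\delta)J(\varepsilon/\epsilon)^p-u\Big).$$
For a regular cell, use $W\ge uF$, together with $\varepsilon\le\epsilon$ if $p=\infty$, and with $\ln x\le x-1$ and $u\le u^*+\delta$ if $p<\infty$. This gives
$$W\ge u\Psi(y)-R-\kappa u.$$
For an irregular cell, (19) and $-R\le u\lg\mathrm e$ give
$$W\ge u\Psi(y)-R+\delta'uy/2.$$

Let $\mathcal I$ be any family of active cells of total length $\Lambda/A+o(\Lambda)$. For $p<\infty$ we have $\sum(\varepsilon/\epsilon)^p\le1$, and $u^*J=\Lambda/A$. Hence $\sum_{\mathcal I}R\le\kappa\Lambda$, and
$$\sum_{\mathcal I}W\ge\sum_{\mathcal I}u\Psi(y)+\frac{\delta'}2\sum_{\mathcal I,\ \mathrm{irregular}}uy-\kappa\Lambda.\tag{20}$$

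Take all active cells as $\mathcal I$. Then $\gamma N\ge\sum_{\mathcal I}W$; in (H), this is (16) with $l=0$. By (15) and (20), $\gamma N\ge M-\kappa\Lambda$, which completes the proof for (P). Since $\gamma N\le M+O(\Lambda)$, we also obtain
$$\sum_{\mathrm{irregular}}uy=O(\Lambda).\tag{21}$$

*Step 4: the right end in (H).* Let the first $l$ cells from the right be irregular, with $l$ as large as possible, and let $U\le\Lambda/A$ be their total length. For them, $\sum uy=U(\Lambda-AU/2)\ge U\Lambda/2$. By (21), $U=O(1)$. Therefore cell $l+1$ is active and regular. Since $f(z^*)=3/2$, it follows that $|s_{l+1}-\Lambda/3|\le\kappa\Lambda$.

Put $\Lambda'=\Lambda-\Lambda^{1/2}$. By (18), those of the first $l$ cells that are not tiny have $F\ge\Lambda'$. In each tiny cell, decrease $u$ if necessary until $F(r,s,u)\ge\Lambda'$; this is possible because $F\to\infty$ as $u\to0$. The total length decreases by at most $N\Lambda^{-3}=o(1)$. After division of the multiplicities by $\Lambda'$, we have a chain. The expression (4) is homogeneous, and it is Lipschitz in $s_{l+1}$ with an absolute constant. So (5) gives
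$$B\ge(\mathcal E+U)\Lambda-\kappa\Lambda.$$
Let $\mathcal I$ consist of the remaining active cells. By (15), $\sum_{\mathcal I}u\Psi(y)=M-U\Lambda+o(\Lambda)$. Combining this with (16) and (20), we get $3N\ge M+\mathcal E\Lambda-\kappa\Lambda$ for large $\Lambda$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorems 1 and 3.* We first bound $\mathcal E$; the argument uses only Lemma 1. For every chain,
$$B\ge s_1+\sum_{i\le l}(r_i+2s_i)\ge\sum_{i\le l}u_i,$$
so $\mathcal E\ge0$. The chain with $l=1$, $r_1=1/3$, $u_1=\lg(9/8)$ and $s_1\to0$ gives $\mathcal E\le1/3-\lg(9/8)<1/6$.

Now let
$$G(\Lambda):=\Lambda+\lg(cJ^{1/p})-\nu\lg(\Lambda/\mathrm e)+A\mathcal E_0.$$
Direct integration shows that $2A(M+\mathcal E_0\Lambda)=G(\Lambda)^2+O(\lg^2\Lambda)$. Thus (13) becomes
$$\sqrt{2A\gamma N(2^{-\Lambda})}=G(\Lambda)+o(1).$$
Let $2^{-\Lambda_N}$ be $e_N$ in (H) and $d_N$ in (P), and put $L=\sqrt{2A\gamma N}$. By (13), $\Lambda_N$ is finite and tends to infinity. For every $\delta>0$,
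$$N(2^{-\Lambda_N+\delta})\le N<N(2^{-\Lambda_N-\delta}).$$
Since $G'\to1$, we conclude that
$$G(\Lambda_N)=L+o(1).\tag{22}$$
In particular, $\Lambda_N=L+O(\lg L)$, and
$$2^{-\Lambda_N}\sim c\,2^{A\mathcal E_0}\Big(\frac L{Au^*}\Big)^{1/p}\Big(\frac{\mathrm e}L\Big)^\nu2^{-L}.$$
Substituting the values from the table gives (6) and (7). ∎

*Proof of Theorem 2.* (i) For large $j$, the cell $[t_{j-1},t_j]$ has $u=1$, $r-s=O(1)$ and $F=3\mu_j+O(1)$. By Lemma 2(c), its error is at most
$$C\,2^{A(j-m)}j^{-\nu}2^{-3\mu_j}\le C\,2^{-Am}.$$
For bounded $j\ge2$, the bound $C2^{-Am}$ follows from (10) and the boundedness of $Z_n$. For $j=1$, it is Lemma 2(d). So the total error is $O(m^{1/p}2^{-Am})$. On the other hand,
$$|T_m|=\frac{Am^2}6-\frac\nu3\,m\lg m+O(m),\qquad\sqrt{6A|T_m|}=Am-\nu\lg m+O(1).$$
By (6), $e_{|T_m|}$ is of exact order $m^{1/p}2^{-Am}$.

(ii) Let the errors be at most $\epsilon=Ce_N$. By (22), $G(\Lambda)=L+O(1)$. Hence $3N=M+O(\Lambda)$ and $\Lambda=L+O(\lg L)$. Steps 1–3 of the lower bound therefore apply, and we use them with a small parameter $\delta_1$ in place of $\delta$.

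For large $N$, every interval meeting $[2^{-(1-\delta)L/A},1]$ is an active cell with $y\ge\delta\Lambda/2$ and $y\sim y_j$. If it is regular, then $t_j/t_{j-1}=2+O(\delta_1)$, and both multiplicities equal $(1+O(\delta_1))y/3$. For small enough $\delta_1$, all exceptional intervals are thus irregular. By (21), their total length is $O(1)$. ∎
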